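\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Stwo}{\mathbb{S}^2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\kk}{\mathsf{k}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
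\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Cost of Aliasing for the Power Spectra of Gaussian Spin Fields under Fixed and Sequential Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An isotropic Gaussian field of spin $s\geq1$ on the sphere is observed at $K$ points, with or without independent Gaussian noise. The field need not be band-limited. Its electric and magnetic parts are independent, and their spectra lie below known multiples of $\ell^{-\alpha}$, where $\alpha>2$ and $\alpha\neq2s+2$. We determine, up to constant factors, the minimax mean squared error for a single multipole or a band power when both the nodes and the estimator are free. The result is uniform in the multipole, the width of the band, the noise level and the ratio between the two modes. We treat both nodes fixed in advance and nodes chosen sequentially from the data. Sequential choice gains exactly a logarithmic factor, and only when the samples are sparse. Without noise and with comparable modes, the limit for resolving a single multipole is $K^{2/3}$ in the first case and $(K^2\log K)^{1/3}$ in the second, against the Nyquist value $K^{1/2}$. The rates are attained by scattered small rings. When the electric mode dominates and there is no noise, these reach the order of cosmic variance with polynomially fewer samples than balanced Gauss--Jacobi or equiangular grids. The lower bounds rest on a Poincar\'e inequality whose weight vanishes on an arbitrary finite set.
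\end{abstract}

\section{Introduction}
\subsection{Motivations}
The polarization of the Cosmic Microwave Background and the shear produced by gravitational lensing are modelled as spin random fields on the sphere (see \cite{gm10} and \cite[Chapter 12]{mp11}). Such a field has an electric and a magnetic part, and the quantities of physical interest are their angular power spectra. The magnetic spectrum is the harder one to measure, because it is expected to be much smaller than the electric one.

Only finitely many samples are ever available, so different harmonic coefficients become aliases of each other. Li and North \cite{ln97} located the aliases of scalar fields on product grids, and their analysis was extended to higher dimensions in \cite{dp19}. Durastanti \cite{d24} treated spin fields on Gauss--Jacobi and equiangular grids. He described the aliases of the electric and magnetic coefficients and of the power spectrum, and observed that the primary aliases survive every choice of the grid parameters unless the field is band-limited. For scalar fields, the order of the resulting bias in needlet band powers was recently found in \cite{dm26}. In cosmology, Bunn, Zaldarriaga, Tegmark and de Oliveira-Costa \cite{bztd03} identified aliasing as the dominant source of leakage from the electric into the magnetic mode in pixelized maps, and recommended oversampling; see also \cite{sz07}.

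These works describe what given procedures do on given grids. They leave open how much of the damage is unavoidable: \emph{how accurately can the spectra of a spin field that is not band-limited be estimated from $K$ samples, if the samples may be placed anywhere?}

Two further lines of work bear on this question. Surveys are planned by means of Knox's approximate variance formula \cite{k95,t97} and of sparse sampling arguments \cite{k86}, which compare designs within simple families. Rigorous statistical results include the asymptotics of spin needlet estimators \cite{glm09} and the minimax rates of Marceca, Romero and Speckbacher \cite{mrs26}, for a scalar field observed at every point of a fixed domain. In that setting there is no sampling budget and no leakage between two modes.

\subsection{Aim of the paper}
We answer the question, up to constant factors, for Gaussian fields with independent electric and magnetic parts whose spectra are bounded by $G_E\ell^{-\alpha}$ and $G_B\ell^{-\alpha}$. Here $\alpha>2$, $\alpha\ne2s+2$, and these bounds and the noise level are known. Consider the magnetic power in a band of width $\Delta\le\ell/4$ around the multipole $\ell$, and put $L=\ell/\Delta$. The minimax normalized mean squared error is of the order of
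\begin{align*}
&\frac1{\ell\Delta}+\frac LN+\frac{L^3}{N^2}&&\text{for nodes chosen in advance,}\\
&\frac1{\ell\Delta}+\frac LN+\frac{L^3}{N^2\log(e+L^2/N)}&&\text{for nodes chosen sequentially,}
\end{align*}
both truncated at $1$. The first term is the cosmic variance. Leakage and noise enter only through the effective sample size $N=K/n_*$, where $n_*$ is explicit. Without noise and with $R=G_E/G_B\geq1$,
\[
n_*=R^{1/(\alpha-1)}\quad\text{if }\alpha<2s+2,\qquad n_*=1\quad\text{if }\alpha>2s+2 .
\]
Thus $n_*\ell^2$ samples suffice to reach the order of cosmic variance. For large $\ell$ and $R$, balanced product grids need at least a multiple of $R^{2/\alpha}\ell^2$ samples, whatever the estimator.

The main difficulty in the lower bounds is that the nodes may cluster at many scales, the weights may be arbitrarily large, and each node may depend on the earlier data. We first bound how much magnetic signal any $n$ nodes can separate from the electric one. The bound holds for every configuration, so it can be combined with a martingale argument to cover sequential schemes. The matching sequential procedure has two stages, and the second samples where a map built in the first is large.

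Several ingredients are known. The average of the appropriate Stokes parameter over a circle is purely magnetic \cite{cm02,bztd03}. Removing aliases by random sampling goes back to Shapiro and Silverman \cite{ss60}, and our non-sequential estimator is a relative of the catalogue-based estimators in \cite{euclid24,wan24}. Our Poincar\'e inequality is in the spirit of the Korn--Poincar\'e inequality for small jump sets \cite{ccf16}, with circles in place of segments. We also use the method of mixtures for martingales \cite{pls09}.

\subsection{Plan of the paper}
Section \ref{sec:back} recalls spin harmonics and states the model. Section \ref{sec:samp} describes the sampling schemes. Section \ref{sec:main} contains the main results, and Section \ref{sec:ex} illustrates them for spin two. All proofs are in Section \ref{sec:proof}.

\section{Background}\label{sec:back}
We refer to \cite{gm10,mp11} for the basic theory. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $s$, $\alpha$ and the window $W$ introduced below, unless stated otherwise.

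\subsection{Spin spherical harmonics}
Let $(\vartheta,\varphi)$ be colatitude and longitude, and let $\mathcal N$ be the North pole. On functions of spin $r$, the spin raising operator is
\[
\eth f=-(\sin\vartheta)^r\Big(\partial_\vartheta+\frac i{\sin\vartheta}\partial_\varphi\Big)(\sin\vartheta)^{-r}f .
\]
Fix an integer $s\ge1$. For $u\geq s$, the spin harmonics are $Y_{u,m;s}=\lambda_u^{-1}\eth^sY_{u,m}$, where $\lambda_u^2=(u+s)!/(u-s)!\asymp u^{2s}$. Up to sign, they equal $\sqrt{(2u+1)/4\pi}\,d^u_{m,-s}(\vartheta)e^{im\varphi}$. The Wigner matrix $d^u(\vartheta)$ is the exponential of $\vartheta$ times a skew-symmetric tridiagonal matrix of norm $u$. The operator $\eth^s$ annihilates the scalar harmonics of degree less than $s$.

Let $\zeta=\tan(\vartheta/2)e^{-i\varphi}$ be the stereographic coordinate, and put $Q=1+|\zeta|^2$. For a scalar function $f$,
\begin{equation}\label{eq:bol}
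\eth^sf=(-e^{-i\varphi})^sQ^{-s}(Q^2\partial_\zeta)^sf=(-e^{-i\varphi})^s\,Q\,\partial_\zeta^s(Q^{s-1}f).
\end{equation}
The second equality is Bol's identity, which follows by induction from $\partial_\zeta^2Q=0$. The unimodular factor disappears in a frame that is smooth at $\mathcal N$.

The Legendre polynomials satisfy, for $u\geq1$,
\begin{equation}\label{eq:leg}
|P_u(\cos\vartheta)|\lesssim(u\sin\vartheta)^{-1/2},\qquad |(P_{u+1}-P_{u-1})(\cos\vartheta)|\lesssim(\sin\vartheta/u)^{1/2};
\end{equation}
see \cite[Theorems 7.3.3 and 7.33.3]{sz75}.

\subsection{Spin random fields and band powers}
Let $E=\sum_{u\ge s}E_u$ and $B=\sum_{u\ge s}B_u$ be independent, centred, real, isotropic Gaussian scalar fields, decomposed by multipole, with spectra $C_{u,E}$ and $C_{u,B}$. The spin field with these electric and magnetic parts is
\[
T=\sum_{u\geq s}\lambda_u^{-1}\eth^s(E_u+iB_u).
\]
We use the type of decay condition adopted in \cite{d24}. No regularity in $u$ is required.

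\begin{condition}\label{cond:spec}
The numbers $\alpha>2$ with $\alpha\neq2s+2$, $G_E\geq0$ and $G_B>0$ are given, and
\[
0\le C_{u,E}\leq G_Eu^{-\alpha},\qquad 0\le C_{u,B}\leq G_Bu^{-\alpha}\qquad(u\geq s).
\]
\end{condition}

Such a field has a continuous version, which we use throughout. We write $\sigma=\alpha/2$ and $\beta=\alpha-2s-2$.

Fix a smooth function $W\geq0$, supported in $[-1,1]$, with $W(0)=1$. For integers $\ell\geq2s$ and $1\leq\Delta\leq\ell/4$, the magnetic band power is
\[
\Theta=\frac1\Delta\sum_uW\Big(\frac{u-\ell}\Delta\Big)C_{u,B}.
\]
For $\Delta=1$ it is the single coefficient $C_{\ell,B}$. Multiplying $T$ by $i$ exchanges the two modes. Hence all results also hold for the electric spectrum, with $G_E$ and $G_B$ exchanged.

\section{Spherical sampling methods}\label{sec:samp}
\subsection{Fixed and sequential schemes}
The observations are
\[
\tilde T_k=T(x_k)+\varepsilon\xi_k,\qquad k=1,\dots,K,
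\]
each expressed in a known frame at $x_k$. The noise level $\varepsilon\geq0$ is known. The real and imaginary parts of the $\xi_k$ are standard normal, independent of each other and of $T$. Nodes may be repeated.

A scheme is \emph{fixed} if its nodes are deterministic, or random but independent of the field and the noise. It is \emph{sequential} if $x_k$ is a measurable function of $\tilde T_1,\dots,\tilde T_{k-1}$ and of an independent auxiliary random variable. The \emph{risk} of an estimator $\hat\Theta$ is
\[
\sup\ \Ex\big[(\hat\Theta-\Theta)^2\big]\big/(G_B\ell^{-\alpha})^2,
\]
where the supremum is over all spectra satisfying Condition \ref{cond:spec}. Let $\mathcal R_{\rm fix}$ and $\mathcal R_{\rm seq}$ be the infima of the risk over all estimators and all fixed, respectively sequential, schemes with $K$ nodes.

Put $R=G_E/G_B$ and $\nu=\varepsilon^2\ell^{\alpha-2}/G_B$, and define
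\begin{equation}\label{eq:nstar}
n_*=\begin{cases}\max\big\{1,\ \nu,\ R^{1/(\alpha-1)}\big\}&\text{if }\beta<0,\\[2pt]
\max\big\{1,\ \nu,\ (R^{2s}\nu^{\beta})^{1/((2s+1)(\alpha-2))}\big\}&\text{if }\beta>0,\end{cases}
\qquad N=\frac K{n_*},\qquad L=\frac\ell\Delta .
\end{equation}

\subsection{The ring scheme}\label{sec:ring}
Let $\rho_*=1$ if $\beta<0$ or $R=0$, and let $\rho_*=\min\{1,(n_*^{\alpha-1}/R)^{1/\beta}\}$ otherwise. Since $\beta+2s(\alpha-1)=(2s+1)(\alpha-2)$, we have
\begin{equation}\label{eq:rho}
R\rho_*^{\beta}\leq n_*^{\alpha-1},\qquad \nu\rho_*^{-2s}\leq n_* .
\end{equation}
Both are equalities when $\beta>0$ and $n_*>\max\{1,\nu\}$. Set
\[
n=\lceil n_*+2s+2\alpha\rceil,\qquad\theta=\frac{\rho_*}{2\ell},\qquad J=\lceil\alpha/4\rceil,\qquad M=\Big\lfloor\frac K{4(2J+1)n}\Big\rfloor .
\]

For $g\in SO(3)$, let $T^g$ be the pull-back of $T$, whose two parts are $E\circ g$ and $B\circ g$. Let $r_j$ be the rotation by the angle $j/(J\ell)$ about a fixed equatorial axis. A \emph{stencil} $\bg=(g,\varphi_{-J},\dots,\varphi_J)$, with \emph{centre} $g\mathcal N$, is a row of $2J+1$ rings of radius $\theta$ with $n$ nodes each. It yields the number
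\[
X(\bg)=\rho_*^{-s}\ell^{\sigma-1}\sum_{|j|\leq J}(-1)^j\binom{2J}{J+j}\frac1n\sum_{q=1}^{n}\im T^{gr_j}\Big(\theta,\varphi_j+\frac{2\pi q}n\Big).
\]
We write $\tilde X(\bg)$ for the same expression computed from the noisy samples. The ring averages suppress the electric mode, and the finite difference suppresses the low multipoles.

In a \emph{random stencil} with a given centre, the orientation of $g$ about the centre and the phases $\varphi_j$ are independent and uniform. Define
\begin{gather*}
b_u=\lambda_u^{-1}(\sin\theta)^sP_u^{(s)}(\cos\theta),\qquad
\delta_u=\sum_{|j|\le J}(-1)^j\binom{2J}{J+j}P_u\Big(\cos\frac j{J\ell}\Big),\\
m_u=\rho_*^{-s}\ell^{\sigma-1}b_u\delta_u,\qquad
\kk(t)=\frac{\ell^\alpha}\Delta\sum_{|u-\ell|<\Delta}W\Big(\frac{u-\ell}\Delta\Big)m_u^{-2}P_u(t).
\end{gather*}
We shall see that $m_u\neq0$ in this sum.

Let $a=\min\{1,\max\{\Delta^{-2},N/\ell^2\}\}$. Let $\varpi$ be the probability density on $\Stwo$ proportional to $(a+1-x\cdot\mathcal N)^{-2}$, and let $\mathcal C=\{y:1-y\cdot\mathcal N\leq a\}$. The \emph{ring scheme} draws independently $M$ random stencils $\bg_i$ with centres $x_i$ of density $\varpi$, and $M$ random stencils $\bg_j'$ with centres $y_j$ uniform on $\mathcal C$. Its estimator is
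\begin{equation}\label{eq:est}
\hat\Theta=\frac{\ell^{-\alpha}}{M^2}\sum_{i,j=1}^Mh(x_i,y_j)\tilde X(\bg_i)\tilde X(\bg_j'),\qquad h(x,y)=\frac{\kk(x\cdot y)}{\varpi(x)} .
\end{equation}
It uses at most $K/2$ nodes.

\subsection{Product grids}
\begin{condition}\label{cond:grid}
The nodes $x_k=(\vartheta_k,\varphi_k)$ are deterministic and, for a constant $c_g>0$, satisfy $\dist(x_k,x_{k'})\geq c_gK^{-1/2}\sin\vartheta_k$ whenever $k\neq k'$.
\end{condition}
This holds for the Gauss--Jacobi and equiangular grids of \cite{d24} when they are \emph{balanced}, that is, when the numbers of colatitudes and of longitudes are comparable. It also holds for every quasi-uniform pixelization.

\section{Measuring the cost of aliasing}\label{sec:main}
Throughout this section Condition \ref{cond:spec} is in force, $\ell\ge2s$, $1\le\Delta\le\ell/4$, and $N$ and $L$ are given by \eqref{eq:nstar}.

\begin{theorem}\label{th:main}
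Uniformly in $K\geq1$, $\ell$, $\Delta$, $G_E$, $G_B$ and $\varepsilon$,
\begin{align}
\mathcal R_{\rm fix}&\asymp\min\Big\{1,\ \frac1{\ell\Delta}+\frac LN+\frac{L^3}{N^2}\Big\},\label{eq:fix}\\
\mathcal R_{\rm seq}&\asymp\min\Big\{1,\ \frac1{\ell\Delta}+\frac LN+\frac{L^3}{N^2\log(e+L^2/N)}\Big\}.\label{eq:seq}
\end{align}
The order in \eqref{eq:fix} is attained with deterministic nodes, and the order in \eqref{eq:seq} with two stages of sampling.
\end{theorem}

The proof shows that the lower bounds persist when the electric spectrum is known to equal $G_Eu^{-\alpha}$. The upper bound in \eqref{eq:fix} comes from the next result, in which the aliases of the spectrum cancel exactly on average, with no band limit.

\begin{theorem}\label{th:ring}
Suppose that $M\geq1$. For all spectra satisfying Condition \ref{cond:spec}, the estimator \eqref{eq:est} is unbiased, the expectation being taken over the field, the noise and the stencils. Its risk is at most a constant times $1/(\ell\Delta)+L/N+L^3/N^2$. The same risk bound holds for some deterministic choice of the stencils.
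\end{theorem}

\begin{corollary}\label{cor:res}
Let $\varepsilon=0$ and $\Delta=1$, keep $G_E/G_B$ bounded, and let $\ell,K\to\infty$. Then $\mathcal R_{\rm fix}\to0$ if and only if $\ell=o(K^{2/3})$, and $\mathcal R_{\rm seq}\to0$ if and only if $\ell=o((K^2\log K)^{1/3})$.
\end{corollary}

By Theorem \ref{th:main}, a risk of order $1/(\ell\Delta)$ is reached with $K\asymp n_*\ell^2$. On grids the dependence on $R$ is worse, since $2/\alpha>1/(\alpha-1)$.

\begin{theorem}\label{th:grid}
For every $A_1>0$ there are $\ell_0,R_0,c>0$, depending also on $A_1$ and $c_g$, with the following property. If $\ell\geq\ell_0$, $R\geq R_0$, and some estimator based on nodes satisfying Condition \ref{cond:grid} has risk at most $A_1/(\ell\Delta)$, then $K\geq cR^{2/\alpha}\ell^2$.
\end{theorem}

\begin{remark}[The exponent $2s+2$]
The magnetic part of $T$ is isolated by a differential operator of order $s$. For $\alpha>2s+2$ this operator can be evaluated at a point in mean square, so a very small ring with boundedly many nodes suffices in the absence of noise. This explains the two cases in \eqref{eq:nstar}. We do not treat $\alpha=2s+2$.
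\end{remark}

\section{A practical example}\label{sec:ex}
Take $s=2$, $\varepsilon=0$, and $\ell$ and $R$ large. Table \ref{tab} gives orders of magnitude of the number of samples for a single coefficient $C_{\ell,B}$. The second and third columns are the thresholds that $K$ must exceed by a diverging factor for the risk to tend to zero. The last two concern a risk of order $1/\ell$.

\begin{table}[ht]
\centering
\caption{Sample sizes for $s=2$ and $\Delta=1$ without noise, up to constants.}\label{tab}
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Consistency}&\multicolumn{2}{c}{Cosmic variance}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
$\alpha$&Fixed&Sequential&Rings&Grids (lower bound)\\
\midrule
$3$&$R^{1/2}\ell^{3/2}$&$R^{1/2}\ell^{3/2}/\sqrt{\log\ell}$&$R^{1/2}\ell^2$&$R^{2/3}\ell^2$\\
$4$&$R^{1/3}\ell^{3/2}$&$R^{1/3}\ell^{3/2}/\sqrt{\log\ell}$&$R^{1/3}\ell^2$&$R^{1/2}\ell^2$\\
$7$&$\ell^{3/2}$&$\ell^{3/2}/\sqrt{\log\ell}$&$\ell^2$&$R^{2/7}\ell^2$\\
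\bottomrule
\end{tabular}
\end{table}

For wider bands there are three regimes. If $N\geq\ell^2$, cosmic variance dominates. If $L^2\leq N\leq\ell^2$, the ring scheme covers a sky fraction of order $N/\ell^2$, and the risk $L/N$ is the one suggested by Knox's formula. If $N\ll L^2$, the stencils are spread sparsely over a region of diameter about $1/\Delta$. Sequential sampling improves the order of the risk only in this last regime.

\section{Proofs}\label{sec:proof}
We rescale so that $G_B=1$. Then $G_E=R$ and $\varepsilon^2=\nu\ell^{2-\alpha}$.

\subsection{A Poincar\'e inequality with punctures}
In the complex plane, let $\partial,\bar\partial$ be the Wirtinger derivatives, $\DD_r=\{|z|<r\}$ and $S_0=[-1,1]^2$. Let $\mathcal P$ be the space of real-valued polynomials of degree at most $s-1$ in each of $z$ and $\bar z$. In Lemmas \ref{lem:poin} and \ref{lem:flat}, $n$ is any positive integer.

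\begin{lemma}\label{lem:poin}
Let $Z\subset\mathbb C$ be a nonempty set of at most $n$ points, and let $d=\dist(\cdot,Z)$. For every real function $v$ that is smooth near $\overline{\DD_8}$ there is $p\in\mathcal P$ such that
\[
\int_{S_0}|v-p|\lesssim\int_{\DD_8}\min\{1,nd\}^s\,|\partial^sv| .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a quantity transported along circles.} Put $m=s-1$. Let $\mathcal Q$ be the real span of $1,\re z,\im z,|z|^2$, and let $\mathcal Q_z=\{q\in\mathcal Q:q(z)=0\}$. Define a real form of degree $m$ on $\mathcal Q$ by
\[
\mathcal T_z(q)=\sum_{j,k=0}^m(-1)^{j+k}\,\partial^j\bar\partial^kv(z)\ \partial^{m-j}\bar\partial^{m-k}(q^m)(z).
\]
Then $\mathcal T_z(|\cdot-z|^2)=(m!)^2v(z)$. Since $\partial^s(q^m)=0$, the sum over $j$ telescopes after differentiation:
\[
\partial\,\mathcal T_z(q)=\sum_{k=0}^m(-1)^{m+k}\,\partial^s\bar\partial^kv\ \bar\partial^{m-k}(q^m).
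\]
Where $q=0$, only the term $k=0$ survives. As $\mathcal T_z(q)$ is real,
\begin{equation}\label{eq:transport}
|\nabla_z\mathcal T_z(q)|\lesssim\|q\|^m|\partial^sv(z)|\qquad\text{on }\{q=0\}.
\end{equation}

\textbf{Step 2: most circles avoid $Z$.} Let $\delta>0$ be a small constant, and let $I$ be the integral of $|\partial^sv|$ over $\DD_8\cap\{d>\delta/n\}$. For $z,w\in S_0$, consider the $s$ circles through $z$ and $w$ with centres $(z+w)/2+ij(z-w)/s$, $0\leq j<s$. They lie in $\DD_8$. Call the pair $(z,w)$ \emph{good} if $|z-w|\geq\delta$, the circles lie in $\{d>\delta/n\}$, and the integral of $|\partial^sv|$ along them is at most $I/\delta$.

Let $z,w$ be independent and uniform on $S_0$. Each circle is parametrized as $bz+(1-b)w$, with $b$ running over a fixed circle. Since $\max\{|b|,|1-b|\}\geq1/2$, this point has a bounded density for every $b$. Hence the expected integral of any $f\geq0$ along the circles is $\lesssim\int_{\DD_8}f$.

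If $|z-w|\geq\delta$ and one of the circles meets $\{d\leq\delta/n\}$, it has an arc of length $\delta/n$ in $\{d\leq2\delta/n\}$. The latter set has area at most $4\pi\delta^2/n$. Two applications of Markov's inequality now show that the pair is good with probability $1-O(\delta)$.

Fix $\delta$ so that $s+1$ independent points are pairwise good with probability at least $9/10$. By Fubini's theorem we can fix $z_1,\dots,z_s$ such that $z_1,\dots,z_{s+1}$ are pairwise good for all $z_{s+1}$ in a set $S_0'\subset S_0$ of relative measure at least $9/10$.

\textbf{Step 3: gluing.} For a good pair $(z,w)$, \eqref{eq:transport} shows that $\mathcal T_z-\mathcal T_w$ is $O(I)$ at the monic equations of the $s$ circles. These are $m+1$ pairwise non-proportional vectors in the plane $\mathcal Q_z\cap\mathcal Q_w$. So the restriction of $\mathcal T_z-\mathcal T_w$ to this plane has norm $O(I)$. Here and below the constants are uniform, because the linear maps involved have constant rank on the compact set of $\delta$-separated configurations.

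We construct forms $\mathcal T^{(r)}$ of degree $m$ on $\mathcal Q$, depending only on $z_1,\dots,z_r$, such that $\mathcal T^{(r)}-\mathcal T_{z_i}=O(I)$ on $\mathcal Q_{z_i}$ for $i\leq r$. Start with $\mathcal T^{(1)}=\mathcal T_{z_1}$. Evaluations at three distinct points are linearly independent on $\mathcal Q$. Hence the planes $\mathcal Q_{z_i}\cap\mathcal Q_{z_{r+1}}$, $i\leq r$, are distinct, and a form on $\mathcal Q_{z_{r+1}}$ vanishes on all of them exactly when it is divisible by $\prod_{i\leq r}q(z_i)$. The form $\mathcal T_{z_{r+1}}-\mathcal T^{(r)}$ is $O(I)$ on these planes. Therefore
\[
\mathcal T_{z_{r+1}}-\mathcal T^{(r)}=\mathcal T'\prod_{i\leq r}q(z_i)+O(I)\qquad\text{on }\mathcal Q_{z_{r+1}},
\]
for some form $\mathcal T'$ of degree $m-r$, which we extend to $\mathcal Q$. Put $\mathcal T^{(r+1)}=\mathcal T^{(r)}+\mathcal T'\prod_{i\le r}q(z_i)$.

For $r=s$ we must have $\mathcal T'=0$. Evaluating at $q=|\cdot-z_{s+1}|^2$ gives $|v-p|\lesssim I$ on $S_0'$, where $p(z)=(m!)^{-2}\mathcal T^{(s)}(|\cdot-z|^2)$ belongs to $\mathcal P$.

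\textbf{Step 4: summing over scales.} Let $S\subset S_0$ be a dyadic square of side $2t$, and let $S^*\subset\DD_8$ be the concentric disc of radius $8t$. Rescaling Step 3 gives $p_S\in\mathcal P$ such that
\[
|v-p_S|\lesssim I_S:=t^{s-2}\int_{S^*\cap\{d>\delta t/n\}}|\partial^sv|
\]
on nine tenths of $S$. If $S'$ is a child of $S$, the estimates for $S$ and $S'$ both hold on half of $S'$. A polynomial of bounded degree is controlled on a square by its supremum on any subset of half the measure. Thus $|p_S-p_{S'}|\lesssim I_S+I_{S'}$ on all of $S'$. For the same reason, and because $I_S\to0$, we have $p_S(z)\to v(z)$ as $S$ shrinks to $z$. Summing, with $t\le1$ dyadic,
\[
\int_{S_0}|v-p_{S_0}|\lesssim\sum_S|S|I_S\lesssim\int_{\DD_8}|\partial^sv|\sum_{t<nd/\delta}t^s\lesssim\int_{\DD_8}\min\{1,nd\}^s|\partial^sv|.\qedhere
\]
\end{proof}

\subsection{The leakage of an arbitrary finite rule}
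For a complex measure $\mu=\sum_{k\leq n}\mu_k\delta_{z_k}$ on $\DD_{12}$, write $\langle\mu,f\rangle=\re\sum_k\mu_kf(z_k)$. Its response to electric fields is measured by
\[
\ee(\mu)=\sup\big\{\langle\mu,\partial^s\phi\rangle:\ \phi\in C_c^\infty(\DD_{12})\text{ real},\ \|\phi\|_{H^{\sigma+s}(\mathbb C)}\leq1\big\}.
\]
The next lemma bounds its response to magnetic fields. We write $\beta_+=\max\{\beta,0\}$.

\begin{lemma}\label{lem:flat}
For every real $\psi\in C_c^\infty(\DD_1)$ and every $0<\rho\leq1$,
\[
\langle\mu,i\partial^s\psi\rangle^2\lesssim\|\psi\|_{C^{2s}}^2\Big(n^{\alpha-1}\rho^{-\beta_+}\ee(\mu)^2+n\rho^{2s}\sum_k|\mu_k|^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal L=(\partial\bar\partial)^s$, which is a real operator. By Almansi's theorem \cite{acl83}, a real solution of $\mathcal Lg=0$ in a disc centred at $0$ is the real part of a function $\sum_{j<s}|z|^{2j}g_j$ with $g_j$ holomorphic. Such a function is annihilated by $\bar\partial^s$.

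The function $\mathcal E=\bar z^{s-1}/(\pi(s-1)!\,z)$ is a fundamental solution of $\bar\partial^s$. For $\Phi=(-1)^s\mathcal E*\mu$ we have $\int\Phi\,\mathcal L\phi=\sum_k\mu_k\partial^s\phi(z_k)$. Multiply $\mathcal L\re\Phi$ by a cutoff supported in $\DD_{12}$ and equal to $1$ on $\DD_{11}$. The product has norm $\lesssim\ee(\mu)$ in $H^{-\sigma-s}$. Its convolution $v_E$ with a real fundamental solution of $\mathcal L$ therefore has local $H^{s-\sigma}$ norms $\lesssim\ee(\mu)$.

On $\DD_{11}$ we have $\mathcal L(\re\Phi-v_E)=0$. After subtracting from $\Phi$ a function of Almansi's form, we may assume that on $\DD_{11}$
\[
\Phi=v_E+iv\ \text{ with $v$ real},\qquad\bar\partial^s\Phi=(-1)^s\mu .
\]
Since $\mathcal L$ annihilates $\mathcal P$,
\begin{equation}\label{eq:pair}
|\langle\mu,i\partial^s\psi\rangle|=\Big|\int v\,\mathcal L\psi\Big|\lesssim\|\psi\|_{C^{2s}}\inf_{p\in\mathcal P}\int_{S_0}|v-p| .
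\end{equation}
Let $Z$ be the set of nodes and $d=\dist(\cdot,Z)$. Let $f$ be $\bar\partial^sv_E$ multiplied by a cutoff equal to $1$ on $\DD_{10}$. Then $\|f\|_{H^{-\sigma}}\lesssim\ee(\mu)$, and $\partial^sf=0$ on $\DD_{10}\setminus Z$.

Choose a real radial $\eta\in C_c^\infty(\DD_1)$ with $\int\eta=1$ and $\int|z|^{2j}\eta=0$ for $0<j<s$, and put $\eta_t=t^{-2}\eta(\cdot/t)$. By Almansi's theorem, $g*\eta_t(z)=g(z)$ whenever $\mathcal Lg=0$ in the disc of radius $t$ about $z$. Let $\tau=\rho/n$. The function $\mathcal E-\mathcal E*\eta_\tau$ vanishes outside $\DD_\tau$ and, by homogeneity, has $L^1$ norm $\lesssim\tau^s$. Hence
\[
\int_{S_0}|v-v*\eta_\tau|\lesssim\tau^s\sum_k|\mu_k| .
\]
On $\DD_8$ we have $|\partial^s(v*\eta_\tau)|=|\bar\partial^s(v*\eta_\tau)|\leq|f*\eta_\tau|+|\mu*\eta_\tau|$, and the last term is supported where $nd\leq\rho$. Applying Lemma \ref{lem:poin} to $v*\eta_\tau$ gives
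\begin{equation}\label{eq:split}
\inf_{p\in\mathcal P}\int_{S_0}|v-p|\lesssim\rho^s\sum_k|\mu_k|+\int_{\DD_8}\min\{1,nd\}^s|f*\eta_\tau| .
\end{equation}

Put $d_\tau=\min\{1,\max\{d,\tau\}\}$. At points of $\DD_8$ where $d>\tau$, we have $f*\eta_\tau=f*\eta_t$ for all $t<d_\tau$. By Plancherel's theorem,
\[
\int_{\DD_8}d_\tau^{\alpha}|f*\eta_\tau|^2\leq\tau^\alpha\|f*\eta_\tau\|_2^2+\alpha\int_0^1t^{\alpha-1}\|f*\eta_t\|_2^2\diff t\lesssim\|f\|^2_{H^{-\sigma}} .
\]
Using polar coordinates about the nearest node, and the assumptions $\alpha>2$ and $\beta\neq0$,
\[
\int_{\DD_8}\frac{\min\{1,nd\}^{2s}}{d_\tau^{\alpha}}\lesssim1+n\int_0^1\frac{\min\{1,nr\}^{2s}}{\max\{r,\tau\}^{\alpha}}\,r\diff r\lesssim n^{\alpha-1}\rho^{-\beta_+}.
\]
Apply the Cauchy--Schwarz inequality to both terms of \eqref{eq:split}, and insert the result in \eqref{eq:pair}.
\end{proof}

We return to the sphere. Let $\mathbb P_0$ be the law with $C_{u,E}=Ru^{-\alpha}$ and $C_{u,B}=u^{-\alpha}/2$. Put $r_0=2s+\lceil\sigma\rceil$. Let $\mathcal D$ be the finite set of products of at most $r_0+2$ factors, each equal to $\ell^{-1}$ times one of the three generators of rotations. The identity is included. For $\mu\in\mathbb C^K$ we again write $\langle\mu,f\rangle=\re\sum_k\mu_kf(x_k)$.

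\begin{lemma}\label{lem:info}
For any nodes $x_1,\dots,x_K$ there is a function $\omega:\Stwo\to[0,1]$ with $\int\omega\leq A:=\min\{1,N/\ell^2\}$ such that, for all $\mu\in\mathbb C^K$ and all smooth real $\psi$,
\[
\langle\mu,i\eth^s\psi\rangle^2\lesssim\ell^{\alpha+2s}\,\Var_0\langle\mu,\tilde T\rangle\,\|\psi\|_\omega^2,\qquad\text{where }\|\psi\|^2_\omega=\sum_{D\in\mathcal D}\int_{\Stwo}\omega\,|D\psi|^2 .
\]
\end{lemma}

\begin{proof}
Around a point of the sphere use the coordinate $z=\ell\zeta$, where $\zeta$ is the stereographic coordinate centred at that point. Choose centres such that the caps $\{|z|<1/2\}$ cover the sphere and the caps $\mathcal B_j^*=\{|z|<12\}$ have bounded overlap. Let $\chi_j$ be a partition of unity subordinate to the caps $\mathcal B_j=\{|z|<1\}$, with bounded derivatives in $z$. Let $n_j$ count the nodes in $\mathcal B_j^*$, with multiplicity.

For $f$ supported in $\mathcal B_j^*$, let $f^\sharp$ be $Q^{s-1}f$ regarded as a function of $z$. By \eqref{eq:bol},
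\[
\langle\mu,\eth^sf\rangle=\ell^s\langle\mu^j,\partial^sf^\sharp\rangle,
\]
where $\mu^j$ is carried by these $n_j$ nodes and $|\mu_k^j|\asymp|\mu_k|$. Put
\[
V_j=R\,\ee(\mu^j)^2+\ee(i\mu^j)^2+\nu\sum_k|\mu_k^j|^2 .
\]

The electric contribution to $\Var_0\langle\mu,\tilde T\rangle$ is comparable to $R$ times the squared norm of the functional $\phi\mapsto\langle\mu,\eth^s\phi\rangle$ on the real space $H^{\sigma+s}(\Stwo)$. For $\phi_j$ supported in $\mathcal B_j^*$, scaling and bounded overlap give
\[
\Big\|\sum_j\phi_j\Big\|^2_{H^{\sigma+s}(\Stwo)}\lesssim\ell^{\alpha+2s-2}\sum_j\|\phi_j^\sharp\|^2_{H^{\sigma+s}(\mathbb C)} .
\]
For fractional orders this follows from the Slobodeckij form of the norm, where boundedly many terms are nonzero at each pair of points. By duality, $R\sum_j\ee(\mu^j)^2$ is at most a constant times $\ell^{\alpha-2}$ times the electric contribution. The magnetic term is handled in the same way, and the noise term directly. Hence
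\begin{equation}\label{eq:sumV}
\sum_jV_j\lesssim\ell^{\alpha-2}\Var_0\langle\mu,\tilde T\rangle .
\end{equation}

Let $\psi_j=(\chi_j\psi)^\sharp$ and $w_j=\min\{1,n_j/n_*\}$. We claim that
\begin{equation}\label{eq:local}
\langle\mu^j,i\partial^s\psi_j\rangle^2\lesssim w_jV_j\|\psi_j\|^2_{C^{r_0}} .
\end{equation}
This is trivial if $n_j=0$, and follows from the definition of $\ee(i\mu^j)$ if $n_j\geq n_*$. Suppose $1\leq n_j<n_*$. If $n_*=\nu$, use the Cauchy--Schwarz inequality. Otherwise $n_*>\max\{1,\nu\}$, and we use Lemma \ref{lem:flat}. For $\beta<0$, let $\rho\to0$ and note that $n_j^{\alpha-1}=Rw_j^{\alpha-1}\leq Rw_j$. For $\beta>0$, take $\rho=\rho_*$. The equalities in \eqref{eq:rho} turn the two coefficients in Lemma \ref{lem:flat} into $Rw_j^{\alpha-1}$ and $\nu w_j$. This proves \eqref{eq:local}.

By Sobolev embedding, $\|\psi_j\|^2_{C^{r_0}}\lesssim\ell^2\sum_{D\in\mathcal D}\int_{\mathcal B_j}|D\psi|^2$. Sum the square roots of \eqref{eq:local}, and use the Cauchy--Schwarz inequality and \eqref{eq:sumV}. This gives the lemma with $\omega=c\sum_jw_j1_{\mathcal B_j}$ for a small constant $c$, because $\sum_jw_j\lesssim\min\{\ell^2,N\}$.
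\end{proof}

\subsection{The lower bounds}
\begin{proof}[Proof of the lower bounds in Theorem \ref{th:main}]
\textbf{Step 1: two hypotheses.} Let
\[
\Gamma(t)=\ell\sum_{j=0}^{\Delta-1}\big(P_{\ell+j}(t)-P_{\ell+j+2\Delta}(t)\big)=\sum_u\gamma_u\frac{2u+1}{4\pi}P_u(t).
\]
Its degree is less than $2\ell$, and $|\gamma_u|\lesssim1$. By \eqref{eq:leg}, each difference in the sum is
\[
\lesssim\min\big\{(\ell\sin\vartheta)^{-1/2},\ \Delta(\sin\vartheta/\ell)^{1/2}\big\}\leq(\Delta/\ell)^{1/2}.
\]
A generator of rotations acting on $\Gamma(x\cdot y)$ in $x$ equals minus the same generator acting in $y$. Bernstein's inequality and Parseval's identity therefore give, for $D,D'\in\mathcal D$,
\begin{equation}\label{eq:Gamma}
|D_xD'_y\Gamma(x\cdot y)|^2\lesssim\ell\Delta^3,\qquad\int|D_xD_y'\Gamma(x\cdot y)|^2\lesssim\ell\Delta,
\end{equation}
where the integral is over either variable.

Let $\mathbb P_1$ be obtained from $\mathbb P_0$ by adding $\tau\ell^{-\alpha-2s}\lambda_u^2\gamma_u$ to $C_{u,B}$. If $\tau>0$ is below a small constant, Condition \ref{cond:spec} still holds. The negative $\gamma_u$ lie outside the window, so the two values of $\Theta$ differ by $\gtrsim\tau\ell^{-\alpha}$.

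Suppose that the Kullback--Leibler divergence between the two laws of the data is $\lesssim\tau^2\mathcal I$. Take $\tau^2=c\min\{1,1/\mathcal I\}$. Le Cam's two-point bound \cite[Theorem 2.2]{ts09} then shows that every estimator has risk
\begin{equation}\label{eq:lecam}
\gtrsim\min\{1,1/\mathcal I\}.
\end{equation}
To bound the divergence we may condition on the auxiliary randomness of the scheme.

\textbf{Step 2: the divergence.} Let $\mathcal H$ be the real Gaussian Hilbert space spanned by the field and the noise under $\mathbb P_0$. For a real spherical polynomial $\psi=\sum_{s\le u\leq2\ell}\psi_u$, put
\[
\mathcal J\psi=2\ell^{-\sigma-s}\sum_u\lambda_uu^\alpha\int_{\Stwo}B_u\psi_u\ \in\mathcal H .
\]
Then $\|\mathcal J\psi\|\lesssim\|\psi\|_2$ and $\Cov_0(\langle\mu,\tilde T\rangle,\mathcal J\psi)=\ell^{-\sigma-s}\langle\mu,i\eth^s\psi\rangle$. Under $\mathbb P_1$, the covariance operator on $\mathcal H$ is $I+\tau\mathcal J\Gamma\mathcal J^*$, where $\Gamma$ acts by convolution. For a given list of nodes, let $\mathsf P$ be the orthogonal projection onto the span of the observations. Lemma \ref{lem:info} says that
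\begin{equation}\label{eq:proj}
\|\mathsf P\mathcal J\psi\|\lesssim\|\psi\|_\omega .
\end{equation}
This holds for every list of nodes and every $\psi$. In particular it holds for the nodes produced by a sequential scheme, with $\omega$ depending on the data.

Apply the Gram--Schmidt process to the $2K$ real observations, in order. It produces vectors $\mathbf e_k\in\mathcal H$ and their observed values $z_k$. When an observation is redundant, set $\mathbf e_k=0$ and let $z_k$ be an independent standard normal. The vector $\mathbf e_k$ is determined by $z_1,\dots,z_{k-1}$, and the data are determined by $\bz=(z_k)$.

The conditional law of $z_k$ given the past is the same as if the nodes used so far had been fixed in advance. Hence $\bz$ is standard normal under $\mathbb P_0$. Under $\mathbb P_1$, its density is given by the centred Gaussian formula with covariance $I+\tau\mathsf A$, where $\mathsf A_{jk}=\langle\mathbf e_j,\mathcal J\Gamma\mathcal J^*\mathbf e_k\rangle$ may now depend on $\bz$. For small $\tau$ we have $\|\tau\mathsf A\|\leq1/2$, and the divergence equals
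\[
\tfrac12\Ex_0\big[\log\det(I+\tau\mathsf A)+\bz^{\!\top}\big((I+\tau\mathsf A)^{-1}-I\big)\bz\big]\leq\tfrac\tau2\,\Ex_0\big[\tr\mathsf A-\bz^{\!\top}\mathsf A\bz\big]+\tau^2\Ex_0|\mathsf A\bz|^2 .
\]
The first expectation on the right is zero, because $\mathsf A_{jk}$ depends only on the $z_i$ with $i<\max\{j,k\}$.

Let $\psi_\bz=\Gamma\mathcal J^*\sum_kz_k\mathbf e_k$. By \eqref{eq:proj}, $|\mathsf A\bz|=\|\mathsf P\mathcal J\psi_\bz\|\lesssim\|\psi_\bz\|_\omega$. It remains to bound $\Ex_0\int\omega\mathcal M^2$ for $\mathcal M=D\psi_\bz$ and each $D\in\mathcal D$. With $\Gamma_x(y)=D_x\Gamma(x\cdot y)$,
\[
\mathcal M(x)=\sum_kz_k\langle\mathbf e_k,\mathcal J\Gamma_x\rangle .
\]
This is the final value of a martingale with conditionally Gaussian increments. Its total conditional variance is $v(x)=\|\mathsf P\mathcal J\Gamma_x\|^2$. By \eqref{eq:proj} and \eqref{eq:Gamma}, for every outcome,
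\begin{equation}\label{eq:v}
v(x)\leq\bar v:=C\ell\Delta\min\{1,\Delta^2A\},\qquad\int v\lesssim\ell\Delta A .
\end{equation}

\textbf{Step 3: fixed schemes.} Here $\omega$ and $v$ are deterministic, so $\Ex_0\int\omega\mathcal M^2=\int\omega v\leq A\bar v$. We may take $\mathcal I=A\bar v$. Since $1/(A\bar v)\asymp1/(\ell\Delta)+L/N+L^3/N^2$, \eqref{eq:lecam} gives the lower bound in \eqref{eq:fix}.

\textbf{Step 4: sequential schemes.} For each $x$ and each real $t$, $\Ex_0\exp(t\mathcal M-t^2v/2)=1$. Integrating in $t$ against the centred normal law of variance $1/\bar v$ gives
\[
\Ex_0\Big[(1+v/\bar v)^{-1/2}\exp\frac{\mathcal M^2}{2(\bar v+v)}\Big]=1 .
\]
Subtract $\Ex_0(1+v/\bar v)^{-1/2}$ from both sides and use $v\leq\bar v$. This yields
\[
\Ex_0\big[e^{\mathcal M^2/4\bar v}-1\big]\leq\sqrt2\,\Ex_0\big[1-(1+v/\bar v)^{-1/2}\big]\leq\Ex_0v/\bar v .
\]
Let $\kappa=\max\{1,1/(\Delta^2A)\}=\max\{1,L^2/N\}$. By \eqref{eq:v}, the integral of the right side over $x$ is $\lesssim\kappa A$. Now use $y\leq1+\log\kappa+(e^y-1)/\kappa$ with $y=\mathcal M^2/4\bar v$, together with $\omega\leq1$ and $\int\omega\leq A$. We obtain
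\[
\Ex_0\int\omega\mathcal M^2\lesssim A\bar v\,(1+\log\kappa).
\]
With this value of $\mathcal I$, \eqref{eq:lecam} is the lower bound in \eqref{eq:seq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:grid}]
Fix $\delta>0$, and consider a cap $\mathcal B_j^*$ contained in $\{\sin\vartheta\geq\delta\}$. Its nodes are $3r$-separated in the coordinate $z$, where $r=\min\{1,c\,\delta\ell K^{-1/2}\}$ and $c$ depends on $c_g$. Take a real $\chi\in C_c^\infty(\DD_1)$ equal to $1$ near $0$, and put
\[
\phi(z)=\sum_{|z_k|<1}\chi\Big(\frac{z-z_k}r\Big)\frac2{s!}\re\big[i\,\partial^s\psi_j(z_k)(z-z_k)^s\big].
\]
Then $\partial^s\phi=i\partial^s\psi_j$ at all nodes. The sum has $O(r^{-2})$ terms with disjoint supports, so $\|\phi\|^2_{H^{\sigma+s}}\lesssim r^{-\alpha}\|\psi_j\|^2_{C^s}$. Thus \eqref{eq:local} holds with $w_j=\min\{1,r^{-\alpha}/R\}$. On the remaining caps it holds with $w_j=1$.

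Lemma \ref{lem:info} is therefore valid for these nodes with some $A\lesssim(\delta+1/\ell)^2+r^{-\alpha}/R$. By Step 3, the risk is $\gtrsim\min\{1,1/(\ell\Delta A)\}$. For large $\ell$, the hypothesis forces $A\gtrsim1/A_1$. Choosing $\delta$ small and $\ell_0$ large gives $r^{-\alpha}\gtrsim R/A_1$. For large $R$ this implies $r<1$, and the claim follows from the definition of $r$.
\end{proof}

\subsection{The upper bounds}
Now let $\mathcal H$ be the Gaussian Hilbert space of the field and the noise, for arbitrary spectra satisfying Condition \ref{cond:spec}. The symbols $\Var$ and $\Cov$ refer to the field and the noise, with the stencils held fixed. We write $\Ex'$ for the average over random stencils.

\begin{lemma}\label{lem:stencil}
The stencils of Section \ref{sec:ring} have the following properties.
\begin{enumerate}
\item[(a)] The average of $X(\bg)$ over random stencils with centre $x$ is $F(x)=\sum_um_uB_u(x)$.
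\item[(b)] $\Var\tilde X(\bg)\lesssim1$ for every stencil.
\item[(c)] If the centre has density $\lesssim1/a$, then $\Ex'\Cov(X(\bg),\xi)^2\leq\Lambda\Var\xi$ for all $\xi\in\mathcal H$, where $\Lambda=C/(a\ell^2)$.
\item[(d)] $|\kk(\cos\vartheta)|\lesssim\ell^{3/2}(\sin\vartheta)^{-1/2}(1+\Delta\vartheta)^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Averaging in longitude commutes with $\eth^s$ and sends $B_u$ to $B_u(\mathcal N)P_u(\cos\vartheta)$, and likewise for $E_u$. The function $\eth^sP_u(\cos\vartheta)=(\sin\vartheta)^sP_u^{(s)}(\cos\vartheta)$ is real. Hence the average of $\im T^g(\theta,\cdot)$ over the whole circle is $\sum_ub_uB_u(g\mathcal N)$. Averaging also over the orientation gives (a).

(b) Write $X=X_0+X_1$, where $X_0$ is the average over the phases. The Fourier coefficients of $P_u(\cos t)$ are nonnegative, so $P_u(\cos t)$ is the characteristic function of a random variable $\Xi_u$. It satisfies $|\Xi_u|\leq u$ and $\Ex\,\Xi_u^2=u(u+1)/2$. Consequently
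\begin{equation}\label{eq:delta}
\delta_u=\Ex\big(2\sin(\Xi_u/2J\ell)\big)^{2J}\asymp(u/\ell)^{2J}\qquad(s\le u\leq2\ell).
\end{equation}
In the same way, the finite difference of $B_u$ along the stencil has variance
\[
\frac{2u+1}{4\pi}C_{u,B}\,\Ex\big(2\sin(\Xi_u/2J\ell)\big)^{4J}\lesssim u^{1-\alpha}\min\{1,u/\ell\}^{4J}.
\]
We have $|b_u|=|d^u_{0,-s}(\theta)|\leq1$. Also $|b_u|\lesssim(u\theta)^s$, since $|P_u^{(s)}|\leq P_u^{(s)}(1)=\lambda_u^2/(2^ss!)$ on $[-1,1]$. Use the first bound if $\beta<0$ and the second if $\beta>0$. As $4J\geq\alpha$, the multipole $u$ contributes to $\Var X_0$ at most a constant times
\begin{equation}\label{eq:X0}
u\ell^{-2}\min\{1,(\ell/u)^{\alpha'}\},
\end{equation}
where $\alpha'=\alpha$ if $\beta<0$ and $\alpha'=\alpha-2s$ if $\beta>0$. In both cases $\alpha'>2$, so $\Var X_0\lesssim1$.

The term $X_1$ is a combination of the errors of the $n$-point rule on the rings. The mean square of one such error is $\lesssim(1+R)$ times the squared norm of the error functional on the Sobolev space $H^\sigma$ of spin functions. In the coordinate $\zeta$ and a smooth frame, this functional is a measure on the circle $|\zeta|=t=\tan(\theta/2)$. Its angular Fourier coefficients have modulus one at the frequencies $jn-s$, $j\neq0$, and vanish at all others. Denote the Bessel functions by $\mathrm J_m$. Taking the planar Fourier transform, the squared norm is at most a constant times
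\[
t^{\alpha-2}\sum_{j\neq0}\int_0^\infty\mathrm J_{|jn-s|}(r)^2r^{1-\alpha}\diff r\lesssim\theta^{\alpha-2}n^{1-\alpha}.
\]
Here we used the Weber--Schafheitlin formula \cite[Section 13.41]{w44}, by which $\int_0^\infty\mathrm J_m(r)^2r^{1-\alpha}\diff r\asymp m^{1-\alpha}$ for $m\geq\alpha$. By \eqref{eq:rho}, $\Var X_1\lesssim(1+R)\rho_*^\beta n^{1-\alpha}\lesssim1$. The noise contributes $\lesssim\nu\rho_*^{-2s}/n\leq1$. This proves (b).

(c) We first show that the multipole $u$ contributes $\lesssim u\ell^{-2}$ to $\Var X$. For $X_0$ this is \eqref{eq:X0}. For $X_1$, Taylor's formula for the exponential of a skew-symmetric tridiagonal matrix gives
\[
\sum_{|m|\geq n}d^u_{m,-s}(\theta)^2\leq\min\Big\{1,\frac{(u\theta)^{n-s}}{(n-s)!}\Big\}^2\lesssim(u\theta/n)^\alpha .
\]
The error of the $n$-point rule involves only the orders $|m|\geq n$. Its contribution is therefore $\lesssim\rho_*^{-2s}\ell^{\alpha-2}(1+R)\,u\,(\theta/n)^\alpha\lesssim u\ell^{-2}$.

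For fixed phases, $X(\bg)$ is the orbit of one vector of $\mathcal H$ under $SO(3)$. The irreducible representation of dimension $2u+1$ occurs at most twice. Schur's orthogonality relations thus give $\int\Cov(X(\bg),\xi)^2\diff g\lesssim\ell^{-2}\Var\xi$ for the Haar measure, and (c) follows.

(d) For $\ell/2\leq u\leq2\ell$ we have $u\theta\leq1$, so Markov's polynomial inequality gives $P_u^{(s)}(\cos\theta)\geq P_u^{(s)}(1)/2$. With \eqref{eq:delta}, this shows that $\ell^{2-\alpha}m_u^2\asymp1$ in this range. Moreover,
\[
P_u^{(s)}(\cos t)=\frac{\lambda_u^2}{2^ss!}\,{}_2F_1\big(s-u,u+s+1;s+1;\sin^2\tfrac t2\big),
\]
and $P_u(\cos t)={}_2F_1(-u,u+1;1;\sin^2\frac t2)$. These series are bounded for complex $|u|\leq4\ell$ and $|t|\leq1/\ell$. So $\ell^{2-\alpha}m_u^2$ extends to a bounded holomorphic function on $|u|<4\ell$.

Write $\kk=\sum_uq_uP_u$. By Cauchy's estimates, the $j$-th differences of $q_u$ are $O(\ell^2\Delta^{-1-j})$ for $j\leq4$. By the three-term recurrence, the coefficients of $(1-t)\kk(t)$ are
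\[
-\frac{q_{u+1}-2q_u+q_{u-1}}2+\frac{q_{u+1}-q_{u-1}}{2(2u+3)}-\frac{2q_{u-1}}{(2u-1)(2u+3)} .
\]
Applying this twice, $(1-t)^2\kk(t)$ has $O(\Delta)$ nonzero coefficients, each $O(\ell^2\Delta^{-5})$. The first bound in \eqref{eq:leg}, applied to $\kk$ and to $(1-t)^2\kk$, gives (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ring}]
For every $y$, we have $\Ex[F(y)\int\kk(x\cdot y)F(x)\diff x]=\sum_uq_um_u^2C_{u,B}=\ell^\alpha\Theta$. Unbiasedness therefore follows from Lemma \ref{lem:stencil}(a).

If $y\in\mathcal C$ and $\dist(x,y)=\vartheta$, then $1/\varpi(x)\lesssim a(1+\Delta\vartheta)^4$, because $a\geq\Delta^{-2}$. By Lemma \ref{lem:stencil}(d),
\begin{equation}\label{eq:h}
h(x,y)^2\lesssim\frac{a^2\ell^3}{\sin\vartheta},\qquad\int h(x,y)^2\varpi(x)\diff x\lesssim a\ell^3\int_0^\pi\frac{\diff\vartheta}{(1+\Delta\vartheta)^4}\lesssim\HH^2:=\frac{a\ell^3}\Delta .
\end{equation}

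\textbf{Variance.} Let $\phi$ be a function of the centre with values in a Hilbert space. The adjoint of Lemma \ref{lem:stencil}(c) gives $\|\Ex'[X\otimes\phi]\|^2\leq\Lambda\,\Ex'\|\phi\|^2$. Separating the diagonal terms and using Lemma \ref{lem:stencil}(b),
\begin{equation}\label{eq:one}
\Ex'\Big\|\frac1M\sum_i\tilde X(\bg_i)\otimes\phi(x_i)\Big\|^2\lesssim\Big(\Lambda+\frac1M\Big)\Ex'\|\phi(x_1)\|^2 .
\end{equation}
The same holds for the stencils $\bg_j'$. For fixed stencils, Wick's formula bounds $\Var(\ell^\alpha\hat\Theta)$ by twice the squared norm of
\[
M^{-2}\sum_{i,j}h(x_i,y_j)\,\tilde X(\bg_i)\otimes\tilde X(\bg_j')
\]
in $\mathcal H\otimes\mathcal H$. This norm is largest for the maximal spectra $Ru^{-\alpha}$ and $u^{-\alpha}$. Applying \eqref{eq:one} twice,
\begin{equation}\label{eq:var}
\Ex'\sup\Var(\ell^\alpha\hat\Theta)\lesssim\HH^2(\Lambda+1/M)^2,
\end{equation}
where the supremum is over the spectra.

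\textbf{Bias for fixed stencils.} Let $\iota$ run over the pairs $(u,E)$ and $(u,B)$, and let $X^\iota$ be the corresponding component of $X$ under the maximal spectra. Put
\[
\mathsf B_\iota=M^{-2}\sum_{i,j}h(x_i,y_j)\Cov\big(X^\iota(\bg_i),X^\iota(\bg_j')\big).
\]
The mean of $\hat\Theta$ is linear in the spectra, and it is correct on average over the stencils. Hence, for all admissible spectra, the bias of $\ell^\alpha\hat\Theta$ is at most $\sum_\iota|\mathsf B_\iota-\Ex'\mathsf B_\iota|$.

The quantity $\Var X^\iota$ depends only on the phases. Let $v_\iota$ be its average, so that $\sum_\iota v_\iota\lesssim1$. The kernel of the two-sample $U$-statistic $\mathsf B_\iota$ has second moment $\lesssim\HH^2v_\iota^2$. Its average over the first stencil has second moment at most $v_\iota v'_\iota$, where $v_\iota'$ is the mean over $y\in\mathcal C$ of $\Var\Ex'[h(x_1,y)X^\iota(\bg_1)]$. Lemma \ref{lem:stencil}(c) gives $\sum_\iota v'_\iota\lesssim\Lambda\HH^2$. The average over the second stencil is treated symmetrically. By Hoeffding's decomposition and the inequalities of Minkowski and Cauchy--Schwarz,
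\begin{equation}\label{eq:bias}
\Ex'\Big(\sum_\iota|\mathsf B_\iota-\Ex'\mathsf B_\iota|\Big)^2\lesssim\HH^2\Big(\frac\Lambda M+\frac1{M^2}\Big).
\end{equation}

Since $M\asymp N$, \eqref{eq:var} and \eqref{eq:bias} show that the risk for fixed stencils has average at most a constant times
\[
\HH^2(\Lambda+1/M)^2\asymp\frac1{a\ell\Delta}+\frac{a\ell^3}{\Delta N^2}\lesssim\frac1{\ell\Delta}+\frac LN+\frac{L^3}{N^2}.
\]
This bounds the risk of the random scheme, and the risk of at least one of its realizations.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:main}]
The estimator $0$ has risk $\lesssim1$. This also settles the case $M=0$, where $N\lesssim1$. Theorem \ref{th:ring} now gives \eqref{eq:fix}, and it gives \eqref{eq:seq} when $L^2/N<3$.

Assume that $M\geq1$ and $\kappa=L^2/N\geq3$. Then $a=\Delta^{-2}$, $\HH^2=L^3$ and $\Lambda\asymp1/(\kappa M)$. We must estimate $\ell^\alpha\Theta$ with mean squared error $\lesssim\HH^2/(M^2\log\kappa)$, using $4M$ stencils.

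\textbf{Step 1: removing the peaks of the kernel.} Write $\kk=\kk_0+\kk_1$, where $\kk_0$ is the restriction of $\kk$ to the angles with $\Delta\sin\vartheta<1/\log\kappa$. Correspondingly $h=h_0+h_1$ and $\ell^\alpha\Theta=\Theta_0+\Theta_1$, where
\[
\Theta_i=\Ex\Big[F(y)\int\kk_i(x\cdot y)F(x)\diff x\Big]
\]
does not depend on $y$, by isotropy. The estimates in \eqref{eq:h} give, for $y\in\mathcal C$,
\begin{equation}\label{eq:h01}
\int h_0(x,y)^2\varpi(x)\diff x\lesssim\frac{\HH^2}{\log\kappa},\qquad h_1(x,y)^2\lesssim\HH^2\log\kappa .
\end{equation}
The proof of Theorem \ref{th:ring}, with $h_0$ in place of $h$, estimates $\Theta_0$ to the required accuracy from $2M$ stencils chosen in advance. It remains to estimate $\Theta_1$.

\textbf{Step 2: the two stages.} Draw $M$ further random stencils with centres of density $\varpi$, and form the map
\[
U(y)=\frac1M\sum_ih_1(x_i,y)\tilde X(\bg_i).
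\]
By \eqref{eq:one}, $\Ex'\Var U(y)\leq C_1\HH^2/M$ for $y\in\mathcal C$. Let $\mathcal C'$ be the set of $y\in\mathcal C$ at which $\Var U(y)\leq4C_1\HH^2/M$ under the maximal spectra, and hence under all admissible spectra. This set depends only on the stencils. By Markov's inequality, it fills at least half of $\mathcal C$ with probability at least $1/2$. We condition the draw on this event. This at most doubles the average of any nonnegative quantity.

Let $\lambda$ be the law of a random stencil $\bg$ whose centre $y$ is uniform on $\mathcal C'$. In integrals against $\lambda$ we abbreviate $U=U(y)$ and $X=X(\bg)$. Put $t^2=c_1M\log\kappa/\HH^2$, with $c_1>0$ so small that
\begin{equation}\label{eq:cosh}
\Ex\cosh^4(tU(y))\lesssim\kappa^{1/4}\qquad(y\in\mathcal C').
\end{equation}
Let $\mathcal Z=\int\cosh(tU)\diff\lambda\geq1$. In the second stage, draw $M$ independent stencils $\bg'_j$, with centres $y_j$, from the law $\mathcal Z^{-1}\cosh(tU)\diff\lambda$. Set
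\[
\hat\Theta_1=\frac1{Mt}\sum_{j=1}^M\tanh\big(tU(y_j)\big)\,\tilde X(\bg_j').
\]

\textbf{Step 3: two auxiliary estimates.} Let $c(\bg)=\Cov(U(y),X(\bg))$, and let $\bar c(\bg)$ be its average over the unconditioned first stage. By Lemma \ref{lem:stencil}(a), the average of $\bar c$ over the stencils with any given centre is $\Theta_1$. By Lemma \ref{lem:stencil}(b,c), \eqref{eq:h} and \eqref{eq:h01}, for every stencil with centre in $\mathcal C$,
\begin{equation}\label{eq:c}
\bar c^{\,2}\lesssim\Lambda\HH^2,\qquad\Ex'(c-\bar c)^2\lesssim\Lambda\HH^2\log\kappa/M .
\end{equation}

Next, fix the first-stage stencils. For a smooth function $f$ of two variables that grows at most exponentially together with its gradient, put
\[
\mathcal S(f)=\int\big[f(U,X)X-\partial_1f(U,X)\,c-\partial_2f(U,X)\Var X\big]\diff\lambda .
\]
This is the Gaussian divergence of the $\mathcal H$-valued variable $\int f(U,X)\,X\diff\lambda$, in which the last factor is read as a fixed vector of $\mathcal H$. The second moment of a divergence is at most the mean squared norm of the variable plus the mean squared Hilbert--Schmidt norm of its derivative \cite[Proposition 1.3.1]{n06}. The centre has density $\lesssim1/a$ under $\lambda$, so the adjoint of Lemma \ref{lem:stencil}(c) gives
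\begin{equation}\label{eq:div}
\Ex\,\mathcal S(f)^2\lesssim\Lambda\int\Ex\big[f^2+(\partial_1f)^2\Var U+(\partial_2f)^2\Var X\big]\diff\lambda .
\end{equation}

\textbf{Step 4: the conditional mean.} Given the field and the first stage, $\hat\Theta_1$ has mean $\mathcal Z^{-1}\int t^{-1}\sinh(tU)X\diff\lambda$. Take $f_1=t^{-1}\sinh(tU)$. Since $\int\cosh(tU)\,\bar c\diff\lambda=\mathcal Z\Theta_1$, this mean differs from $\Theta_1$ by
\[
\frac1{\mathcal Z}\Big(\mathcal S(f_1)+\int\cosh(tU)(c-\bar c)\diff\lambda\Big).
\]
Use $\mathcal Z\geq1$ and \eqref{eq:cosh}--\eqref{eq:div}. The mean square of this difference is at most a constant times
\[
\kappa^{1/4}\log\kappa\,\frac{\Lambda\HH^2}M\asymp\frac{\log\kappa}{\kappa^{3/4}}\,\frac{\HH^2}{M^2}\lesssim\frac{\HH^2}{M^2\log\kappa}.
\]

\textbf{Step 5: the conditional variance.} Take $f_2=\cosh(tU)X$. Since $|\tanh|\leq1$ and $\Var\tilde X\lesssim1$, the conditional variance of $\hat\Theta_1$ is at most
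\[
\frac1{Mt^2}\Big(C+\frac1{\mathcal Z}\int\cosh(tU)X^2\diff\lambda\Big)\lesssim\frac1{Mt^2}\Big(1+|\mathcal S(f_2)|+t\int|\sinh(tU)X\,c|\diff\lambda\Big).
\]
By \eqref{eq:cosh} and \eqref{eq:div}, $\Ex\,\mathcal S(f_2)^2\lesssim\Lambda\kappa^{1/4}\log\kappa\lesssim1$. By \eqref{eq:cosh} and \eqref{eq:c}, the last term in the bracket has mean square
\[
\lesssim t^2\kappa^{1/4}\Lambda\HH^2\log\kappa\asymp\kappa^{-3/4}\log^2\kappa\lesssim1 .
\]
The expected conditional variance is therefore $\lesssim1/(Mt^2)\asymp\HH^2/(M^2\log\kappa)$. Together with Steps 1 and 4, this proves the upper bound in \eqref{eq:seq}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:res}]
Here $N\asymp K$ and $L=\ell$, so the first statement follows from \eqref{eq:fix}. In the second statement, both conditions hold along subsequences with $\ell\leq K^{3/5}$, and both fail along subsequences with $\ell\geq K$. In the remaining range $\log(e+\ell^2/K)\asymp\log K$, and \eqref{eq:seq} gives the claim.
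\end{proof}

\end{document}
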